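# Analysis of a Two-Step Gradient Method without Friction: A Threshold between Dimensions Three and Four in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step gradient method with momentum parameters $\beta_1$ and $\beta_2$ is damped in two ways: by the friction $1-\beta_1$, and by evaluating the gradient at an extrapolated point. We ask whether the second mechanism suffices on its own. We take $\beta_1=1$, $\beta_2>1/2$, a step $h$ with $hL(1+2\beta_2)<4$, and zero initial velocity. The objective is convex, bounded below, and has an $L$-Lipschitz gradient. If its set of minimizers is nonempty and bounded, the objective error is $O(1/k)$ in every dimension. Without this assumption, the answer depends on the dimension $d$. For $d\le3$, the objective values always converge to the infimum. For $d\ge4$ and every admissible choice of parameters, there are a function attaining its minimum and a starting point for which the values do not converge to that minimum.

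**Keywords:** convex optimization; momentum; Hessian-driven damping; dimension threshold

## 1. Introduction

Lessard et al. [1] extended the heavy ball method of Polyak [2] to the scheme

$$x^{k+1}=x^k-h\nabla f(y^k)+\beta_1(x^k-x^{k-1}),\qquad y^k=x^k+\beta_2(x^k-x^{k-1}).\tag{1}$$

Cyrus et al. [3] proved its global linear convergence on smooth strongly convex functions for a special family of parameters. Goujaud et al. [4] showed that it cannot accelerate on this class when $\beta_2=0$. Pasechnyuk-Vilensky and Takáč [5] showed that acceleration requires $\beta_2$ to be asymptotically at least $1/2$.

Krivovichev and Sergeeva [6] studied the role of $\beta_2$. For quadratic functions and $\beta_1\in[0,1)$, they obtained the convergence condition $hL(1+2\beta_2)<2(1+\beta_1)$. For $f(x)=ax^2/2$, they derived the equation $\ddot x=-ax-(\gamma_1+a\gamma_2)\dot x$, where $\gamma_1$ is proportional to $1-\beta_1$ and $\gamma_2$ to $\beta_2$. This equation remains damped when $\gamma_1=0$, and one of their experiments uses $\beta_1=0.9999$. This suggests a question: *does method (1) minimize every smooth convex function when the friction is removed entirely?*

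Results on vanishing friction do not answer it. For Nesterov's method with momentum about $1-\alpha/k$, $0<\alpha\le3$, the objective error is $O(k^{-2\alpha/3})$ [7,8], which gives nothing at $\alpha=0$. The examples in [9] concern nonconvergence of trajectories with $\alpha>0$, where the values still converge. The closest work known to us is that of Attouch and Redont [10] on the frictionless equation $\ddot x+\nabla^2f(x)\dot x+\nabla f(x)=0$; see also [11]. Its convergence results concern bounded trajectories. Without friction, however, the iterates can escape to infinity even when minimizers exist.

This paper answers the question for $\beta_2>1/2$, zero initial velocity, and every step that is stable on quadratics. The answer is positive exactly in dimensions $d\le3$. The case $\beta_2=1$ is Nesterov's method with momentum one and $h<4/(3L)$.

Section 2 treats bounded trajectories and proves convergence for $d\le3$. Section 3 constructs the counterexample for $d\ge4$. Section 4 lists the conclusions.

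## 2. Analysis of the Method without Friction

Let $\mathcal F_L(\mathbb R^d)$ be the class of convex functions with an $L$-Lipschitz gradient and $f^*=\inf f>-\infty$. With $\beta_1=1$ and $\beta=\beta_2$, method (1) started from rest is

$$x^{k+1}=2x^k-x^{k-1}-h\nabla f(y^k),\qquad y^k=x^k+\beta(x^k-x^{k-1}),\qquad x^{-1}=x^0.\tag{2}$$

We assume that

$$\beta>\frac12,\qquad 0<h<\frac{4}{(1+2\beta)L}.\tag{3}$$

Outside the statements of the theorems, we replace $f$ by $hf$, so that $h=1$ and $L<2$. The letters $c,C$ denote positive constants that may change from line to line.

Put $v^k=x^k-x^{k-1}$, $g^k=\nabla f(y^k)$ and $f_k=f(y^k)$. Then

$$v^{k+1}=v^k-g^k,\qquad y^{k+1}-y^k=v^{k+1}-\beta g^k,\qquad x^k=\frac{y^k+\beta x^{k-1}}{1+\beta}.\tag{4}$$

In particular, $x^k$ lies in the convex hull of $y^0,\dots,y^k$. We also have

$$\langle x^k,v^{k+1}\rangle-\langle x^{k-1},v^k\rangle=\|v^k\|^2-\langle g^k,x^k\rangle.\tag{5}$$

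### 2.1. Energy Estimates

The first estimate uses the standard comparison of consecutive gradients, as in [1,3,5]. Define

$$E_k=f_k-f^*+\tfrac12\|v^{k+1}\|^2-\tfrac14\|g^k\|^2,\qquad H_k=f_k+\tfrac12\|v^k\|^2.$$

**Lemma 1.** *Let $f\in\mathcal F_L(\mathbb R^d)$ and let (3) hold. Then, with $c=c(\beta,L)>0$,*

$$E_{k-1}-E_k\ge c\,(\|g^{k-1}\|^2+\|g^k\|^2),\tag{6}$$

$$(1-L/2)(f_k-f^*)+\tfrac12\|v^{k+1}\|^2\le E_k\le2(f_0-f^*),\tag{7}$$

$$H_{k+1}\ge H_k-(\beta+\tfrac12)\|g^k\|^2.\tag{8}$$

*Consequently, $f_k$ and $v^k$ are bounded, $\sum\|g^k\|^2<\infty$, $H_k$ converges, and $\limsup f(x^k)=\limsup f_k$.*

**Proof of Lemma 1.** By [12, Theorem 2.1.5] and (4),

$$f_k-f_{k-1}\le\langle g^k,v^k-\beta g^{k-1}\rangle-\frac1{2L}\|g^k-g^{k-1}\|^2.$$

Also, $\frac12\|v^{k+1}\|^2-\frac12\|v^k\|^2=-\langle g^k,v^k\rangle+\frac12\|g^k\|^2$. Hence

$$E_{k-1}-E_k\ge\frac{2\beta-1}{8}\|g^k+g^{k-1}\|^2+\frac{4-(1+2\beta)L}{8L}\|g^k-g^{k-1}\|^2,$$

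which gives (6). Inequality (7) follows from $\|g^k\|^2\le2L(f_k-f^*)$ and $v^1=-g^0$. Inequality (8) follows from $f_{k+1}-f_k\ge\langle g^k,v^k-(1+\beta)g^k\rangle$.

Since $g^k\to0$, we have $H_k-E_k\to f^*$. Finally, convexity gives

$$f_k-\beta\langle g^k,v^k\rangle\le f(x^k)\le\frac{f_k+\beta f(x^{k-1})}{1+\beta},$$

so the two upper limits agree. □

**Remark 1.** The step bound in (3) is necessary for convergence on $Lx^2/2$, since otherwise the characteristic polynomial has a root in $(-\infty,-1]$.

For $0\le\beta<1/2$, polygonal cycles of the type used in [4,5] exist if a nonzero initial velocity is allowed. Take $x^k=e^{ik\omega}\in\mathbb C$ with $\omega=2\pi/n$, and $g^k=(2-2\cos\omega)x^k$. The points $y^k-g^k/L$ are the vertices of a regular polygon $P$. The angle between such a vertex and $g^k$ is $\beta\omega+O(\omega^2)<\omega/2$ for large $n$, so $g^k$ lies in the normal cone there. Thus the recurrence cycles on $\frac L2\operatorname{dist}(\cdot,P)^2$, with $f_k$ constant and positive.

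### 2.2. Convergence Rate for Bounded Trajectories

**Theorem 1.** *Let (3) hold, let $f\in\mathcal F_L(\mathbb R^d)$ have a minimizer $x^*$, and suppose that $D=\sup_k\|y^k-x^*\|<\infty$. Then $v^k\to0$ and*

$$f(x^k)-f^*\le\frac{CD^2}{hk},\qquad k\ge1,$$

*where $C$ depends only on $\beta$ and $hL$. The assumption $D<\infty$ holds whenever the set of minimizers is bounded.*

**Proof of Theorem 1.** Let $x^*=0$ and $f^*=0$. We have $E_k\le f_k+\|v^k\|^2+\|g^k\|^2$, $f_k\le D\|g^k\|$ and $\|g^k\|\le LD$. Summing over $n<k\le2n$ and using (5)–(7), we obtain

$$nE_{2n}\le CD\sum_{k=n+1}^{2n}\|g^k\|+CD\sqrt{E_n}\le CD\sqrt{nE_n}.$$

Since $E_0\le LD^2$, the numbers $nE_n/D^2$ are bounded along the powers of two. By monotonicity of $E_n$, they are bounded for all $n$. Smoothness and (7) give

$$f(x^k)\le f_k+\beta\|g^k\|\|v^k\|+\tfrac12L\beta^2\|v^k\|^2\le CE_{k-1}.$$

If the set of minimizers is bounded, then so are all sublevel sets, and (7) gives $D<\infty$. □

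### 2.3. Convergence in Dimensions up to Three

**Theorem 2.** *Let $d\le3$, let $f\in\mathcal F_L(\mathbb R^d)$, and let (3) hold. For every $x^0$, method (2) satisfies $f(x^k)\to f^*$, and the velocities $v^k$ converge.*

After a drift is removed, the motion takes place in a plane. We show that a persistent oscillation in this plane is incompatible with $\sum\|g^k\|^2<\infty$. Part (4) of the proof is motivated by the adiabatic invariance of the action [13].

**Proof of Theorem 2.** By adding dummy variables, we may assume $d=3$.

**(1) Removal of the drift.** Let $\mathcal K=\{e:\langle\nabla f(x),e\rangle\le0\text{ for all }x\}$, and let $V$ be its linear span. For $e\in\mathcal K$, the sequence $\langle v^k,e\rangle$ starts at zero, is nondecreasing, and is bounded. Hence the projection of $v^k$ onto $V$ converges to some $u$.

For each $x$, the numbers $\langle\nabla f(x),y^k-x\rangle\le f_k-f(x)$ are bounded above. Thus every limit point of the bounded sequence $y^k/k$ lies in $\mathcal K$. It follows that $y^k/k\to u\in\mathcal K$.

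If $u=0$, then $v^k\perp V$ for all $k$. The sequence $y^k$ is then bounded, since a limiting direction of escape would be a unit vector in $\mathcal K\cap V^\perp$. Its limit points are minimizers because $g^k\to0$, and Theorem 1 applies.

Let $u\ne0$, and let a hat denote projection onto the plane $u^\perp$. Write $y^k=t_ku+\hat y^k$, so that $t_k/k\to1$ and $\hat y^k/k\to0$. The numbers $\varepsilon_k=-\langle g^k,u\rangle$ are nonnegative and summable. By Lemma 1, the limit

$$W=\lim\,(f_k+\tfrac12\|\hat v^k\|^2)$$

exists. It suffices to prove $W=f^*$. Suppose that $W>f^*$. After moving the origin and adding a constant to $f$, we may assume $f(0)=0<W$.

Below, constants may depend on $f$ and on the trajectory. Gradient indices $k$ and block indices $i,j$ are sufficiently large. We add the auxiliary point $y^{-1}=0$, with $f_{-1}=0$. Convexity, $t_k\ge0$ and $t_m\le C(m+1)$ give

$$f_m\ge f_k+\langle\hat g^k,\hat y^m-\hat y^k\rangle-C(m+1)\varepsilon_k,\qquad m\ge-1.\tag{9}$$

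In particular, $\pi_k=\langle\hat g^k,\hat y^k\rangle-f_k\ge0$.

Let $B_j$ be the set of integers in $(2^{j-1},2^j]$, and let $\operatorname{av}_j$ denote the average over $k\in B_j$. The projected form of (5) gives $\operatorname{av}_j\langle\hat g^k,\hat y^k\rangle=\operatorname{av}_j\|\hat v^k\|^2+o(1)$. Therefore

$$\operatorname{av}_j\pi_k\le C,\qquad \operatorname{av}_j\|\hat v^k\|^2\ge\tfrac23W-o(1).\tag{10}$$

**(2) Widths of the trajectory.** Write $[a,b]$ for the determinant of two vectors in $u^\perp$, and put

$$M_j(a)=\max_{m\le2^j}|\langle a,\hat y^m\rangle|,\qquad A_j=\max_{m,m'\le2^j}|[\hat y^m,\hat y^{m'}]|.$$

Let $Q_j$ be the convex hull of the points $(\hat y^m,f_m)$, $-1\le m\le2^j$. Define

$$\Phi_{j,a}(X)=\min\{\varphi:(z,\varphi)\in Q_j,\ \langle a,z\rangle=X\},\qquad N_j(a)=\int_0^{W/2}\operatorname{length}\{\Phi_{j,a}\le\tau\}\,d\tau,$$

with $\min\emptyset=+\infty$. The integrand is the width, measured by $a$, of the convex set $\{z:(z,\varphi)\in Q_j\text{ for some }\varphi\le\tau\}$. This set contains $0$ and the points $c\tau\hat y^m$, $m\le 2^j$, because $f_m$ is bounded. Thus $N_j$ is a seminorm, and

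$$cM_j\le N_j\le CM_j,\qquad A_j|[a,b]|\le2M_j(a)M_j(b).\tag{11}$$

We claim that, for some sequence $\eta_i\to0$,

$$\sum_{2^{i-1}<k\le2^{i'}}N_n(\hat g^k)\le C2^{i'}+\eta_i2^n,\qquad i\le i'\le n.\tag{12}$$

By Cramer's rule, a pair $m,m'$ attaining $A_n>0$ satisfies $M_n(a)\le|\langle a,\hat y^m\rangle|+|\langle a,\hat y^{m'}\rangle|$ for all $a$. If $A_n=0$, the longest $\hat y^m$ suffices. So it is enough to bound $\sum_k|\langle\hat g^k,\hat y^m\rangle|$ for a fixed $m\le2^n$.

By (9), the positive part of $\langle\hat g^k,\hat y^m\rangle$ is at most $\pi_k+C+C2^n\varepsilon_k$. The sum without absolute values is $O(\|\hat y^m\|)=o(2^n)$, since sums of consecutive gradients are bounded. Now (10) and $\sum\varepsilon_k<\infty$ give (12).

**(3) The principal direction of a block.** The mean $\bar v=\operatorname{av}_j\hat v^k$ tends to zero. Let

$$\Sigma=\operatorname{av}_j(\hat v^k-\bar v)(\hat v^k-\bar v)^T$$

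have eigenvalues $\lambda\ge\lambda'\ge0$ and orthonormal eigenvectors $\nu,\nu'$. By (10), $\lambda\ge W/4$.

Let $z^k$ be $\hat x^k$ minus its linear interpolant between the indices $2^{j-1}$ and $2^j$. Summation by parts has no boundary terms and gives

$$\Sigma=\operatorname{av}_j\hat g^k(z^k)^T,\qquad |\langle a,z^k\rangle|\le2M_j(a).\tag{13}$$

Hence $N_j(\nu)>0$, and the vector $\zeta_j=\nu/N_j(\nu)$ satisfies

$$N_j(\zeta_j)=1,\qquad \zeta_j=\operatorname{av}_j(\vartheta_k\hat g^k)\quad\text{with }|\vartheta_k|\le C.\tag{14}$$

Put

$$D_j=4^{-j}\sum_{k,k'\in B_j\cup B_{j+1}}|[\hat g^k,\hat g^{k'}]|.$$

The Cauchy–Schwarz inequality, $\sum\|g^k\|^2<\infty$, (12) and (14) give

$$\sum_j2^jD_j<\infty,\qquad\zeta_j\to0,\qquad|[\zeta_j,\zeta_{j+1}]|\le CD_j,\qquad N_{j+1}(\zeta_j)\le C.\tag{15}$$

**(4) Growth of the width in the principal direction.** We prove that

$$N_{j+1}(\zeta_j)\le1+C\delta_j+CA_{j+1}D_j,\qquad \delta_j=2^{-j/2}+\sum_{k\in B_j}\varepsilon_k.\tag{16}$$

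Note that $\sum\delta_j<\infty$. By the last bound in (15), we may assume that $\phi=A_{j+1}D_j$ is below a small fixed constant.

*The transverse force is small.* The Cauchy–Binet formula applied to (13) gives $\lambda\lambda'\le C\phi$, so $\lambda'\le\lambda/2$. By (12) and (13), $M_{j+1}(\Sigma a)\le CM_{j+1}(a)$. The same bound therefore holds for the projection $(\Sigma-\lambda'I)/(\lambda-\lambda')$ onto $\nu$ and for its complement. With $R=M_{j+1}(\nu)$ and $R'=M_{j+1}(\nu')$, this means that

$$R|\langle a,\nu\rangle|+R'|\langle a,\nu'\rangle|\le CM_{j+1}(a).$$

Take for $a$ the longest $\hat y^m$, $m\le2^{j+1}$, rotated through a right angle. Then $\|a\|\ge\max(R,R')$ and $M_{j+1}(a)\le A_{j+1}$, so $RR'\le CA_{j+1}$. Since $|\langle\hat g^k,\nu'\rangle|=N_j(\nu)|[\zeta_j,\hat g^k]|$, (14) yields

$$R'\operatorname{av}_j|\langle\hat g^k,\nu'\rangle|\le CRR'D_j\le C\phi.\tag{17}$$

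*Choice of one oscillation.* Put $p_k=\langle\hat v^k,\nu\rangle$, $q_k=\langle\hat v^k,\nu'\rangle$ and $r=\sqrt W/6$. The increments of $p$ and $q$ are $o(1)$. Consider the maximal intervals in $B_j$ on which $p_k>r$ throughout or $p_k<-r$ throughout. Call such an interval an *excursion* of $p$ if $|p_k|\ge2r$ somewhere on it. Define excursions of $q$ in the same way.

Since $p_k$ and $q_k$ are increments of coordinates of $\hat x^k$, excursions have lengths at most $2M_j(\nu)/r$ and $2R'/r$, respectively. Both bounds are $o(2^j)$. Thus every excursion of $q$ has an end in the interior of $B_j$ and contributes at least $r/2$ to $\sum_{B_j}|\langle\hat g^k,\nu'\rangle|$. By (17), the fraction of indices in $B_j$ with $|q_k|\ge2r$ is at most $C\phi$. Consequently, the numbers

$$\rho_k=2^j\varepsilon_k+R'|\langle\hat g^k,\nu'\rangle|+\mathbf 1_{\{|q_k|\ge2r\}}+\|g^k\|+\|g^{k+1}\|$$

satisfy $\operatorname{av}_j\rho_k\le C(\delta_j+\phi)$.

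On the other hand, $p_k$ is bounded and $\operatorname{av}_jp_k^2\ge\lambda\ge9r^2$. Hence $|p_k|\ge2r$ on a fixed fraction of $B_j$, and $p$ has at least $c2^j/M_j(\nu)$ excursions. This number tends to infinity. We can therefore choose an excursion $\mathcal I$ that touches neither end of $B_j$ and satisfies

$$S:=\sum_{k\in\mathcal I}\rho_k\le CN_j(\nu)(\delta_j+\phi).\tag{18}$$

Changing the sign of $\nu$ if necessary, assume $p_k>r$ on $\mathcal I$. By (4), $X_k=\langle\hat y^k,\nu\rangle$ increases on $\mathcal I$, with bounded increments, from a value $X^-$ to a value $X^+$.

*Comparison of the widths.* Write $\Phi_j=\Phi_{j,\nu}$, $\Phi_{j+1}=\Phi_{j+1,\nu}$ and $\alpha_k=\langle\hat g^k,\nu\rangle=p_k-p_{k+1}$. Convex combinations of (9) give

$$\Phi_{j+1}(X)\ge f_k+\alpha_k(X-X_k)-C\rho_k,\qquad k\in\mathcal I,\ X\in\mathbb R.\tag{19}$$

For $k,k+1\in\mathcal I$, we have $\Phi_j\le\max(f_k,f_{k+1})\le f_k+C\|g^{k+1}\|$ on $[X_k,X_{k+1}]$. Together with (19), this gives

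$$\int_{X^-}^{X^+}(\Phi_j-\Phi_{j+1})\,dX\le CS.\tag{20}$$

Next, consider the indices $k\in\mathcal I$ with $p_k\le2r$. If $|q_k|<2r$, then $f_k\ge W-4r^2-o(1)\ge W/2$. Otherwise $\rho_k\ge1$. In both cases $f_k\ge W/2-C\rho_k$. By (19), every $X$ with $\Phi_{j+1}(X)\le W/2$ satisfies $\alpha_k(X-X_k)\le C\rho_k$ at these indices.

On $\mathcal I$, the sequence $p_k$ rises from $r+o(1)$ to at least $2r$ and falls back to $r+o(1)$. So the positive parts of $\alpha_k$ over these indices sum to at least $r/2$, and so do the negative parts. Summing over each sign separately, we obtain

$$\{\Phi_{j+1}\le W/2\}\subset[X^--CS,\ X^++CS].\tag{21}$$

The difference $N_{j+1}(\nu)-N_j(\nu)$ is the area of the set

$$\{(X,\tau):0\le\tau\le W/2,\ \Phi_{j+1}(X)\le\tau<\Phi_j(X)\}.$$

By (20) and (21), this area is at most $CS$. Now (18) proves (16).

**(5) The contradiction.** Any three vectors in a plane satisfy $[a,b]e+[b,e]a+[e,a]b=0$. Hence, for every seminorm $N$,

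$$|[a,b]|\,N(e)\le|[a,e]|\,N(b)+|[b,e]|\,N(a).\tag{22}$$

Apply this with $b=\zeta_j$, $e=\zeta_{j+1}$ and $N=N_{j+1}$. By (11), $A_{j+1}|[a,\zeta_{j+1}]|\le CN_{j+1}(a)$. Thus (15) and (16) give

$$|[a,\zeta_j]|\le(1+C\delta_j)|[a,\zeta_{j+1}]|+CD_jN_{j+1}(a).$$

Since $\sum\delta_j<\infty$ and $\zeta_j\to0$, iteration yields

$$|[a,\zeta_j]|\le C\sum_{n\ge j}D_nN_{n+1}(a)\qquad\text{for every }a\in u^\perp.\tag{23}$$

Fix an integer $J\ge1$, and choose $i_0$ so that $\eta_i\le2^{-J}$ for $i\ge i_0$. For $i\ge i_0$, apply (22) with $a=\hat g^k$, $b=\hat g^{k'}$, $e=\zeta_{i+J}$ and $N=N_{i+J}$. Sum over $k,k'\in B_i\cup B_{i+1}$. By (12) and (23),

$$2^iD_i\le C\sum_{k\in B_i\cup B_{i+1}}|[\hat g^k,\zeta_{i+J}]|\le C\sum_{n\ge i+J}D_n\sum_{k\in B_i\cup B_{i+1}}N_{n+1}(\hat g^k).$$

Now sum over $i\ge i_0$ and use (12) once more:

$$\sum_{i\ge i_0}2^iD_i\le C\sum_{n\ge i_0+J}D_n\,(2^{n-J}+\eta_{i_0}2^n)\le C2^{-J}\sum_{n\ge i_0}2^nD_n.$$

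The series converges by (15), and $C$ does not depend on $J$ or $i_0$. For large $J$, it follows that $D_n=0$ for all $n\ge i_0$. Then (23) gives $\zeta_{i_0}=0$, which contradicts (14). Hence $W=f^*$. □

## 3. Counterexample in Dimension Four and Discussion

### 3.1. Construction

**Theorem 3.** *Let $d\ge4$ and let $h,\beta,L$ satisfy (3). There exist a function $f\in\mathcal F_L(\mathbb R^d)$ that attains its minimum and a point $x^0$ such that method (2) satisfies $\limsup f(x^k)>f^*$.*

The trajectory drifts along one coordinate and oscillates along the other three in turn. We build the function along the trajectory, as Attia and Koren [14] did for a different problem. Tilted walls are also used in [9]. The notation below is independent of Section 2.3.

**Proof of Theorem 3.** It suffices to take $d=4$. Denote the coordinates by $t,X_1,X_2,X_3$, and set $X_{j+3}=X_j$. A *point* means one of the $y^k$, and a dot denotes a component of $v^k$.

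There are stages $j\ge j_0$, with $j_0$ large. Constants are independent of $j$ and $j_0$, and $o(1)$ refers to $j_0\to\infty$. With $n_j=2^{j^2}$, put

$$T_j=n_j^{20},\quad R_j=n_j^{13},\quad\Theta_j=n_j^8,\quad m_j=n_j^{9/2},\quad\theta_j=n_j^4,\quad a_j=n_j^{-8},\quad b_j=2^{-j}n_j^{-7}.$$

Then $n_{j+1}/n_j\to\infty$, $n_{j+3}=n_j^{1+o(1)}$, and

$$b_jT_j=2^{-j}R_j,\qquad b_jT_{j+2}=2^{j-37}R_{j+3},\qquad a_jR_j=n_j^5.\tag{24}$$

**(1) Walls.** A *wall* of thickness $\theta$ is a function $\max(\ell,0)^2/(2\theta^2)$, where $\ell$ is affine and $1\le\|\nabla\ell\|\le3$. It is *active* where $\ell>0$.

The function $f$ will be the sum of one initial wall of thickness $\theta_{j_0}$ and five walls of thickness at least $\theta_j$ for each stage $j$. For large $j_0$, the Lipschitz constants of their gradients sum to less than $L$. Each new wall will be inactive at all earlier points, so adding it does not change the past trajectory. We will have $f_0\le C$. Lemma 1, applied to the walls placed so far, then gives

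$$\|v^k\|\le C,\qquad \ell(y^k)\le C\theta\quad\text{for each such wall and every }k.\tag{25}$$

In particular, each wall has gradient $O(1/\theta)$ along the trajectory.

While a single wall is active, $\ell(y^k)$ obeys a linear recurrence with characteristic roots $1\pm i\omega+O(\omega^2)$, where $\omega=\|\nabla\ell\|/\theta$. The contact therefore lasts $O(\theta)$ steps and contributes $O(1/\theta)$ to $\sum\|g^k\|^2$. By (6) and (8), the speed changes by $o(1)$, and the tangential velocity does not change. So if the incoming normal velocity is at least $c$, the outgoing velocity is the mirror image of the incoming one, up to $o(1)$.

**(2) The start.** In the coordinates $(t,X_{j_0},X_{j_0+1},X_{j_0+2})$, let

$$e=(1,\,-1,\,a_{j_0-2}/2,\,a_{j_0-1}/2).$$

The initial wall is $\ell^0(y)=-\langle e,y\rangle$, and $x^0=-\sigma e$ with $\sigma>0$. The motion is parallel to $e$ and homogeneous in $\sigma$. As in part (1), it leaves the wall after $O(\theta_{j_0})$ steps, with $\frac12\|v^k\|^2\ge(1-o(1))f_0$. Choose $\sigma$ so that the exit velocity is $e$. Then $f_0\le C$. Let $P_{j_0}$ be the first point at which the wall is inactive.

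We maintain two properties by induction on the step number. First, only the walls of the current stage are active. Second, the sums over the steps from $P_{j_0}$ onward satisfy

$$(\beta+\tfrac12)\sum\|g^k\|^2\le0.1,\qquad\sum|g^k_t|\le0.1,\tag{26}$$

where $g_t^k$ is the $t$-component of $g^k$. Parts (4) and (6) verify these properties at a given step, using them only at earlier steps.

Every wall will be nonincreasing in $t$. Hence $1\le\dot t\le1.1$, and $t$ increases by an amount in $[1,2]$ from one point to the next. By (8), $H_k\ge0.9$.

**(3) Stage $j$.** The stage begins at a point $P_j$, with

$$\dot X_j\le-c,\qquad\dot X_{j+1}=a_{j-2}/2,\qquad\dot X_{j+2}=a_{j-1}/2.\tag{27}$$

Put $s_j=t-t(P_j)$ and $U_j=X_j-X_j(P_j)$, and add the following walls.

| Affine function | Thickness |
|---|---|
| $\ell_j^1=U_j-m_j-3a_js_j$ | $\theta_j$ |
| $\ell_j^2=U_j-m_j-2a_js_j$ | $\Theta_j$ |
| $\ell_j^3=U_j-m_j-a_j(s_j+T_j)$ | $\theta_j$ |
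| $\ell_j^4=-U_j-R_j-b_js_j$ | $\Theta_j$ |

They do not affect $\dot X_{j+1}$ or $\dot X_{j+2}$. Therefore, until the fifth wall is met,

$$f_k+\tfrac12\dot X_j^2\ge0.9-\tfrac12(1.1)^2-o(1)\ge\tfrac14.\tag{28}$$

For $0\le s_j\le2T_j$, (24) and (25) give $|U_j|\le2R_j$.

Divide the motion into *half-periods* at the crossings of $U_j=-R_j/2$. In each half-period, the $X_j$-components of all wall gradients have the same sign. Hence $\dot X_j$ is monotone and $\sum\|g^k\|\le C$.

A complete half-period contains a free flight to a wall, so it lasts at least $cR_j$ steps. Every half-period lasts at most $CR_j$ steps. Indeed, by monotonicity and $|U_j|\le2R_j$, only $O(R_j)$ steps have $|\dot X_j|\ge1/2$. At the other steps, (28) gives $f_k\ge1/8$ and thus $\|g^k\|\ge c/\Theta_j$, so there are $O(\Theta_j)$ of them.

Take the first upward crossing with $s_j\ge T_j$. From then on $\ell_j^1\le\ell_j^2\le\ell_j^3$. Let $P_j'$ be the first point of the ensuing free flight with $\ell_j^3\ge-m_j$. Then

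$$\ell_j^3(P_j')=-m_j+O(1),\qquad s_j(P_j')=T_j+O(R_j).$$

Add a fifth wall, of thickness $\theta_j$:

$$\ell_j^5=\mu\,(X_j-X_j(P_j'))+X_{j+1}-X_{j+1}(P_j')-a_{j-1}(t-t(P_j')),\qquad\mu\in[\tfrac12,2].$$

The reflection from this wall takes $O(\theta_j)=o(m_j)$ steps, so the other four walls remain inactive. If $p\ge c$ is the incoming value of $\dot X_j$, the outgoing values are

$$\dot X_j=p\,\frac{1-\mu^2}{1+\mu^2}+o(1),\qquad\dot X_{j+1}=-p\,\frac{2\mu}{1+\mu^2}+o(1).$$

They depend continuously on $\mu$, since they can be read off after a fixed number of steps. Choose $\mu$ so that the outgoing $\dot X_j$ is exactly $a_j/2$. Let $P_{j+1}$ be the first point after the reflection. Then (27) holds for $j+1$.

We record two consequences. By (25),

$$\ell_j^3(P_{j+1})=-m_j+O(\theta_j),\qquad\ell_j^3\le C\theta_j\ \text{ at all points}.\tag{29}$$

Between $P_{j+1}$ and $P'_{j+2}$, no active wall involves $X_j$, so the increments satisfy

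$$a_j/4\le\Delta X_j/\Delta t\le a_j/2.\tag{30}$$

**(4) Verification of (26).** Stage $j$ contains $O(T_j/R_j)=O(n_j^7)$ half-periods. Each contributes $O(1/\Theta_j)$ to $\sum\|g^k\|^2$ if $\ell_j^1$ and $\ell_j^3$ stay inactive, and $O(1/\theta_j)$ otherwise.

Since $\ell_j^2\le C\Theta_j$, the wall $\ell_j^1$ can be active only when $s_j\le C\Theta_j/a_j$. Likewise, $\ell_j^3$ can be active only when $s_j\ge T_j-C\Theta_j/a_j$. These ranges meet $O(\Theta_j/(a_jR_j))=O(n_j^3)$ half-periods. Including the last reflection, the sums over stage $j$ are

$$\sum\|g^k\|^2\le C\Big(\frac{n_j^7}{\Theta_j}+\frac{n_j^3}{\theta_j}\Big)\le\frac C{n_j},\qquad\sum|g_t^k|\le C(b_jn_j^7+a_{j-1})\le C2^{-j}.$$

Summing over $j\ge j_0$ proves (26) for large $j_0$.

**(5) New walls are inactive in the past.** All points up to $P_j'$ satisfy

$$X_{j+1}-X_{j+1}(P_j')\le2m_{j-2}-\tfrac14a_{j-2}\tau,\qquad\tau=t(P_j')-t.\tag{31}$$

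This follows from (29) and (30) with index $j-2$. For $j\le j_0+1$, we use instead the initial drift and the fact that all points before $P_{j_0}$ lie within $O(\theta_{j_0})$ of it.

The same points satisfy $X_j-X_j(P_j')\le2m_j$, because $\ell_j^3\le C\theta_j$. Hence

$$\ell_j^5\le6m_j-(\tfrac14a_{j-2}-a_{j-1})\tau.$$

By (24), this is negative for $\tau\ge cR_j$. The remaining points lie on the last free flight, along which $\ell_j^5$ increases to zero.

Next, (31) implies $U_{j+1}\le3m_{j-2}+\frac14a_{j-2}s_{j+1}$ at all points up to $P_{j+1}$. Since $s_{j+1}\le0$ there, we get $\ell_{j+1}^3\le\ell_{j+1}^2\le\ell_{j+1}^1<0$. The range of $X_{j+1}$ over these points is $O(R_{j-2}+a_{j-2}T_j)=o(R_{j+1})$. Also $b_{j+1}|s_{j+1}|=o(R_{j+1})$ by (24). Thus $\ell_{j+1}^4<0$.

The first four walls of stage $j_0$ are inactive in the past because $\theta_{j_0}=o(m_{j_0})$.

**(6) Old walls are inactive in the future.**

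*The walls $\ell_j^1,\ell_j^2,\ell_j^3$.* It suffices to consider the largest, $\ell_j^3$. By (29) and (30), it stays negative up to $P_{j+3}$, where it is at most $-a_jT_{j+2}/3$. The difference $\ell_j^3-\ell_{j+3}^1$ is a decreasing function of $t$ alone. So, by (25), all later points satisfy

$$\ell_j^3\le-a_jT_{j+2}/3+m_{j+3}+C\theta_{j+3}<0.$$

*The wall $\ell_j^4$.* Between $P_{j+1}$ and $P_{j+3}$, we have $U_j\ge0$ and hence $\ell_j^4\le-b_js_j$. The difference $\ell_j^4-\ell_{j+3}^4$ is also a decreasing function of $t$ alone. By (24) and (25), all later points satisfy

$$\ell_j^4\le-b_jT_{j+2}+R_{j+3}+C\Theta_{j+3}<0.$$

*The wall $\ell_j^5$.* It decreases along the first free flight of stage $j+1$. After that flight, $\tau'=t-t(P_j')\ge cR_{j+1}$. The bounds (25) for $\ell_j^3$ and $\ell_{j+1}^1$ then give

$$\ell_j^5\le2(2m_j+a_j\tau')+2m_{j+1}+3a_{j+1}\tau'-a_{j-1}\tau'<0.$$

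*The initial wall.* It decreases along the first free flight of stage $j_0$. Afterwards $s_{j_0}\ge cR_{j_0}$, and the bounds (25) for $\ell_{j_0}^1$ and for the velocity give $\ell^0\le2m_{j_0}-s_{j_0}/2<0$.

**(7) Conclusion.** All walls and their gradients vanish at $P_{j_0}$. Their sum $f$ therefore belongs to $\mathcal F_L(\mathbb R^4)$ and attains its minimum $0$ there. The constructed sequence is the trajectory of (2) on $f$.

In every stage, $\dot X_j$ changes sign while (28) holds, and its increments tend to zero. Thus $\limsup f_k\ge1/4$. By Lemma 1, $\limsup f(x^k)\ge1/4$. □

### 3.2. Discussion of the Threshold

The following count is heuristic and is not used in the proofs. An escaping trajectory has $d-1$ directions transverse to its drift. By convexity, a sublevel set can widen at most linearly in each of them. In the direction of the current oscillation it can hardly widen at all, because a receding wall absorbs the energy of the oscillation.

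Using the directions in turn therefore allows amplitudes of about $k^{(d-2)/(d-1)}$. An oscillation with fixed energy and amplitude $R$ needs gradients of average size at least of order $1/R$. So it is compatible with Lemma 1 only if

$$\sum_k k^{-2(d-2)/(d-1)}<\infty,$$

that is, if $d\ge4$. For $d=3$ this is the harmonic series, which explains why (16) must have leading constant exactly one.

## 4. Conclusions

For method (1) with $\beta_1=1$, started from rest under conditions (3), we proved the following for convex functions that are bounded below and have an $L$-Lipschitz gradient:

1. If the set of minimizers is nonempty and bounded, the damping supplied by $\beta_2$ alone gives an objective error $O(1/k)$ in every dimension.
2. For $d\le3$, the objective values converge to the infimum without any assumption on the minimizers.
3. For $d\ge4$, this fails for every admissible choice of parameters, even for functions that attain their minimum.

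The following questions remain open:

1. The case $\beta_2=1/2$ is not covered. There, the energy estimate controls only differences of consecutive gradients, and the critical dimension may change.
2. In Theorem 3, the trajectory visits the set of minimizers infinitely often. We do not know whether $\liminf f(x^k)=f^*$ in every finite dimension.
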